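# A SHORT PROOF OF HURVICH'S THEOREMS ON THE LOCAL $C_L$ CRITERION FOR GAUSSIAN LONG-MEMORY TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two theorems of Hurvich (2001) on choosing the order of a fractional exponential (FEXP) model. The assumptions are those of the original. The series is Gaussian, with memory parameter $|d|<1/2$. The cosine coefficients of its short-memory log spectrum decay exponentially, and the tail sum that governs the bias obeys a matching lower bound. The model order is deterministic and tends to infinity no faster than a power of $\log n$, where $n$ is the sample size. Then the mean integrated squared error over the first $m\sim\mathrm{Const}\cdot n^\alpha$ Fourier frequencies, $0<\alpha<1$, is asymptotic to a known multiple of the mean squared error of the estimator of $d$. For $\alpha>1/2$, the local $C_L$ criterion is asymptotically unbiased for it, up to a term that does not depend on the order. The proof uses an orthonormal basis for the regression, and uses Bessel's inequality in place of covariance bounds for individual pairs of frequencies.

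## 1. INTRODUCTION

Let $y_0,\ldots,y_{n-1}$, with $n$ even, be a sample from a stationary Gaussian series whose spectral density is

$$f(\omega)=|1-e^{-i\omega}|^{-2d}f^*(\omega),\qquad \log f^*(\omega)=\sum_{k=0}^\infty\gamma_k\cos(k\omega),\qquad |d|<\tfrac12 .$$

The FEXP estimator $\hat d$ is obtained by truncating the cosine series at order $h$ and fitting the resulting model to the log periodogram by least squares. It goes back to Janacek (1982). Its asymptotic theory is due to Moulines and Soulier (1999) and Hurvich and Brodsky (2001).

Hurvich (2001) proposed choosing $h$ by a version of Mallows' $C_L$ that uses only the lowest $m$ Fourier frequencies. He supported this proposal with two theorems, under the conditions on $\gamma_k$, $h$ and $m$ recalled in Section 3. The first relates the integrated error at these frequencies to $\mathrm{MSE}=\mathrm E[\hat d-d]^2$. The second relates the expected criterion to the integrated error. His proof, the only one we know of, has seven lemmas and rests on an entrywise analysis of a partitioned inverse matrix. It also imports the bias and variance theorems and several lemmas of Hurvich and Brodsky, together with log periodogram bounds from Hurvich *et al.* (1998) and Moulines and Soulier (1999).

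Here we prove both theorems without using any of those results. There are two simplifications.

The first concerns the regression errors. Their covariances are usually bounded one pair of frequencies at a time, by splitting an integral of two Dirichlet kernels into several ranges; see Robinson (1995a), Moulines and Soulier (1999) and Soulier (2009). The theorems need only the *sum* of the absolute covariances. We obtain it from Bessel's inequality and an integral involving a single frequency.

The second concerns the design. We subtract from the logarithmic regressor the first $h$ terms of its cosine series. The regressors are then orthogonal functions, and one Riemann sum estimate replaces the matrix calculations. The same estimate yields the asymptotic form of MSE.

Several ingredients are borrowed, although we prove each in the form needed. The single-frequency integral is modelled on Lemma 3 of Robinson (1995b). The comparison of each error with an exactly log-exponential variable follows Moulines and Soulier (1999). The Hermite covariance inequality is a case of Lemma 1 of Arcones (1994). The tail of the cosine series of the logarithmic regressor is a familiar object in FEXP theory; see Iouditsky *et al.* (2001) and Kruijer and Rousseau (2012). The contribution here is the use of Bessel's inequality and the resulting short route to the theorems.

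Section 2 defines the criterion. Section 3 states three lemmas and deduces the theorems, and Section 4 comments on the range of $m$. The lemmas are proved in the Appendix.

## 2. THE LOCAL $C_L$ CRITERION

Put $\tilde n=n/2-1$, $\omega_j=2\pi j/n$, $\underline\omega=(\omega_1,\ldots,\omega_{\tilde n})'$, $f_j=f(\omega_j)$ and

$$I_j=\frac1{2\pi n}\Big|\sum_{t=0}^{n-1}y_te^{-it\omega_j}\Big|^2 .$$

With $\gamma$ denoting Euler's constant, the response vector $y=(\log I_j+\gamma)_{j=1}^{\tilde n}$ equals $\mu+\varepsilon$, where $\mu_j=\log f_j$ and $\varepsilon_j=\log(I_j/f_j)+\gamma$.

The design matrix $X$ has columns $\cos(k\underline\omega)$ for $0\le k\le h$, followed by $\tilde V=\log[2\sin(\underline\omega/2)]$. Thus

$$\mu=X\beta+g(\underline\omega),\qquad \beta=(\gamma_0,\ldots,\gamma_h,-2d)',\qquad g(\omega)=\sum_{k>h}\gamma_k\cos(k\omega).$$

The last entry of $\hat\beta=(X'X)^{-1}X'y$ defines $-2\hat d$. The fitted vector is $\hat y=Hy$, where $H=X(X'X)^{-1}X'$.

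Let $W$ be the projection onto the first $m$ coordinates, and write $\|v\|_W^2=v'Wv$ and $\sigma^2=\pi^2/6$. The local mean integrated squared error and the local criterion are

$$\mathrm{MISE}_m=\mathrm E\|\hat y-\mu\|_W^2,\qquad C_L(h)=\|y-\hat y\|_W^2+2\sigma^2\,\mathrm{Tr}(WH).$$

## 3. THEORETICAL RESULTS

The following two assumptions are in force throughout.

ASSUMPTION 1. There are constants $C>0$, $p\ge0$ and $0<a<1$ such that $|\gamma_k|\le Ca^k/k^p$ for $k\ge1$, and

$$b_h:=\frac h2\sum_{k>h}\frac{\gamma_k}k\sim\frac{a^h}{h^p}G_h\quad\text{as }h\to\infty,\qquad\text{with }\ 0<\inf_h|G_h|\le\sup_h|G_h|<\infty .$$

ASSUMPTION 2. The order $h$ is deterministic, $h\to\infty$, and $h=O(\log^Kn)$ for some fixed $K$.

Hurvich (2001) also requires $(\log\log n)/h\to0$, which we do not need. Assumption 1 implies

$$\sum_kk|\gamma_k|<\infty,\qquad \sup_\omega|g(\omega)|=O(|b_h|),\qquad b_h\to0. \tag{1}$$

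We write $\ell_n$ for a fixed power of $\log n$, whose exponent may change from one occurrence to the next. Thus factors of $h$, and sums of $h+2$ terms, can be absorbed into $\ell_n$. Order symbols for vectors and matrices hold uniformly over the entries. From now on, $C$ is a constant that depends only on $f$ and may also change.

We first change basis. Let $\langle F,G\rangle=\pi^{-1}\int_0^\pi FG$, and define

$$u(\omega)=\log[2\sin(\omega/2)]+\sum_{k=1}^h\frac{\cos(k\omega)}k=-\sum_{k>h}\frac{\cos(k\omega)}k,\qquad \nu^2=\langle u,u\rangle=\frac12\sum_{k>h}\frac1{k^2}\sim\frac1{2h}.$$

The functions

$$\phi_0=1,\qquad\phi_k=\sqrt2\cos(k\omega)\quad(1\le k\le h),\qquad\phi_{h+1}=u/\nu$$

are orthonormal. The function $g$ is orthogonal to $\phi_0,\ldots,\phi_h$, and

$$\tau:=\langle g,\phi_{h+1}\rangle=-\frac{b_h}{h\nu}\sim-b_h\sqrt{2/h}. \tag{2}$$

Let $\Phi$ be the matrix with columns $\phi_0(\underline\omega),\ldots,\phi_{h+1}(\underline\omega)$. It has the same column space as $X$, and has full rank for large $n$ by Lemma 2 below. Put

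$$\hat\theta=(\Phi'\Phi)^{-1}\Phi'[g(\underline\omega)+\varepsilon].$$

Then $X(\hat\beta-\beta)=H[g(\underline\omega)+\varepsilon]=\Phi\hat\theta$. Subtracting $g(\underline\omega)$ gives the first identity below, and comparing coefficients of $\tilde V$ gives the second:

$$\hat y-\mu=\Phi\hat\theta-g(\underline\omega),\qquad -2(\hat d-d)=\hat\theta_{h+1}/\nu. \tag{3}$$

Finally, let $e=(0,\ldots,0,1)'\in\mathbb R^{h+2}$ and $R=\mathrm{Cov}(\varepsilon)-\sigma^2I$.

LEMMA 1. $\ \sum_j|\mathrm E\varepsilon_j|+\sum_{j,k}|R_{jk}|=O(\log^2n)$.

LEMMA 2. *We have $\Phi=O(\ell_n)$, and*

$$\frac2n\Phi'\Phi=I+O(\ell_n/n),\qquad\frac2n\Phi'g(\underline\omega)=\tau e+O(\ell_n/n).$$

LEMMA 3. *We have $H=O(\ell_n/n)$, and*

$$\mathrm E\hat\theta=\tau e+O(\ell_n/n),\qquad\mathrm{Cov}(\hat\theta)=\frac{2\sigma^2}nI+O(\ell_n/n^2),\qquad\mathrm{MSE}\sim b_h^2+\frac{\sigma^2h}n .$$

THEOREM 1. *Under Assumptions 1 and 2, if $m\sim\mathrm{Const}\cdot n^\alpha$ with $0<\alpha<1$, then*

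$$\mathrm{MISE}_m=4\,\mathrm{MSE}\,\|\tilde V\|_W^2\,[1+O(\log h/\log n)]=4\,\mathrm{MSE}\,\|\tilde V\|_W^2\,[1+o(1)].$$

PROOF OF THEOREM 1. By (3) and the definition of $u$, we have $\hat y-\mu=-2(\hat d-d)\tilde V+r$, where

$$r_j=-2(\hat d-d)\sum_{k=1}^h\frac{\cos(k\omega_j)}k+\sum_{k=0}^h\hat\theta_k\phi_k(\omega_j)-g(\omega_j).$$

The first term has second moment $O(\mathrm{MSE}\log^2h)$. The second has second moment $O(h/n)$ by Lemma 3, and the square of the third is $O(b_h^2)$ by (1). Since $\mathrm{MSE}\sim b_h^2+\sigma^2h/n$, it follows that $\mathrm Er_j^2=O(\mathrm{MSE}\log^2h)$ uniformly in $j$.

The triangle inequality for the seminorm $(\mathrm E\|\cdot\|_W^2)^{1/2}$ now gives

$$\mathrm{MISE}_m^{1/2}=\mathrm{MSE}^{1/2}\big[\,2\|\tilde V\|_W+O(m^{1/2}\log h)\big].$$

For $j\le m$ and large $n$ we have $2\sin(\omega_j/2)\le\omega_m<1$. Hence

$$\|\tilde V\|_W\ge m^{1/2}\log(1/\omega_m)\sim(1-\alpha)\,m^{1/2}\log n,$$

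and the result follows. ∎

THEOREM 2. *Under Assumptions 1 and 2, if $m\sim\mathrm{Const}\cdot n^\alpha$ with $\frac12<\alpha<1$, then*

$$\mathrm E[C_L(h)]=\mathrm{MISE}_m+\mathrm E\|\varepsilon\|_W^2+o(\mathrm{MISE}_m).$$

PROOF OF THEOREM 2. Expand the square of $y-\hat y=\varepsilon-(\hat y-\mu)$, and use $\mathrm{Cov}(\hat y,\varepsilon)=H(\sigma^2I+R)$. This gives

$$D:=\mathrm E[C_L(h)]-\mathrm{MISE}_m-\mathrm E\|\varepsilon\|_W^2=-2(\mathrm E\varepsilon)'W\,\mathrm E(\hat y-\mu)-2\,\mathrm{Tr}(WHR).$$

By (1)–(3) and Lemmas 2 and 3, the entries of $\mathrm E(\hat y-\mu)$ are $O[\ell_n(|b_h|+1/n)]$, and those of $H$ are $O(\ell_n/n)$. Lemma 1 therefore yields

$$D=O[\ell_n(|b_h|+1/n)]. \tag{4}$$

By Theorem 1 and Lemma 3, for large $n$,

$$\mathrm{MISE}_m\ge m(b_h^2+1/n). \tag{5}$$

Since $|b_h|+1/n\le2n^{1/2}(b_h^2+1/n)$, we obtain $D/\mathrm{MISE}_m=O(\ell_nn^{1/2}/m)\to0$. ∎

## 4. DISCUSSION

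The argument shows why locality matters. The error $\hat y_j-\mu_j$ consists of $-2(\hat d-d)\tilde V_j$ and a remainder of size at most of order $\mathrm{MSE}^{1/2}\log h$. At the lowest $m$ frequencies $|\tilde V_j|$ is of order $\log n$, so the first part dominates.

The condition $\alpha>1/2$ enters only in the last line of the proof of Theorem 2. On the evidence of simulations, Hurvich (2001) suggested that it could be dropped. The bounds (4) and (5) hold for all $0<\alpha<1$, and they confirm this in one regime. If, in addition to Assumptions 1 and 2, $h/\log n\to\infty$, then $b_h=o(1/n)$. Hence $D/\mathrm{MISE}_m=O(\ell_n/m)\to0$ for every $0<\alpha<1$. We make no claim for $\alpha\le1/2$ when $h$ is proportional to $\log n$.

Like the original theorems, ours concern the expected criterion at deterministic orders. They do not describe the random order that minimizes it.

## APPENDIX

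PROOF OF LEMMA 1. Define the centred Gaussian vectors

$$Z_j=(\pi nf_j)^{-1/2}\sum_{t=0}^{n-1}y_t\,(\cos t\omega_j,\ \sin t\omega_j)',$$

so that $\varepsilon_j=\log(|Z_j|^2/2)+\gamma$. Let $\Sigma_{jk}=\mathrm EZ_jZ_k'$. For $x\in\mathbb R^2$, put

$$\psi_{j,x}(\lambda)=\sqrt{2/n}\,\sum_{t=0}^{n-1}(x_1\cos t\omega_j+x_2\sin t\omega_j)e^{it\lambda},\qquad\rho_j(\lambda)=[f(\lambda)/f_j]^{1/2}.$$

We use the real inner product $(F,G)=(2\pi)^{-1}\mathrm{Re}\int_{-\pi}^\pi F\bar G$, with norm $\|\cdot\|$. Orthogonality of the discrete sines and cosines, and the definition of the spectral density, give

$$(\psi_{j,x},\psi_{k,z})=\delta_{jk}\,x'z,\qquad x'\Sigma_{jk}z=(\rho_j\psi_{j,x},\rho_k\psi_{k,z}). \tag{6}$$

*Step 1: a single-frequency integral.* We claim that, for $|x|=1$ and either choice of sign,

$$\int_{-\pi}^\pi|\rho_j^{\pm1}-1|^q\,|\psi_{j,x}|^2\,d\lambda\le\begin{cases}C\log(2j)/j&\text{if }q=1,\\ C/j&\text{if }q=2.\end{cases} \tag{7}$$

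The integrand is even, so take $\lambda=s\omega_j\in(0,\pi]$. The function $\psi_{j,x}$ is a combination of the two geometric sums $\sum_te^{it(\lambda\pm\omega_j)}$, with coefficients of modulus $(2n)^{-1/2}$. Each sum is bounded by $\min(n,\pi/|\lambda-\omega_j|)$, because

$$\sin\frac{\lambda+\omega_j}2\ge\Big|\sin\frac{\lambda-\omega_j}2\Big|\ge\frac{|\lambda-\omega_j|}\pi .$$

Consequently

$$|\psi_{j,x}|^2\,d\lambda\le\frac{Cj\,ds}{(1+j|s-1|)^2}.$$

By (1), $\log f(\lambda)+2d\log\lambda$ is Lipschitz on $(0,\pi]$. Hence $|\rho_j^{\pm1}-1|\le C|s-1|$ for $s\in[\frac12,2]$, and $|\rho_j^{\pm1}-1|\le C(s^d+s^{-d})$ for all other $s$. The left side of (7) is thus at most

$$C\int_{1/2}^2\frac{j|s-1|^q}{(1+j|s-1|)^2}\,ds+\frac Cj\int_{(0,1/2)\cup(2,\infty)}\frac{(s^d+s^{-d})^2}{(s-1)^2}\,ds .$$

The second integral is finite because $|d|<\frac12$. The first integrand is at most $(1+j|s-1|)^{-1}$ when $q=1$, and at most $1/j$ when $q=2$. This proves (7).

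*Step 2: Bessel's inequality.* Let $\psi_1,\ldots,\psi_{2\tilde n}$ list the functions $\psi_{j,x}$ with $x=(1,0)'$ or $(0,1)'$. They are orthonormal by (6). Put $w_i=(\rho_j-1)\psi_i$, where $j$ is the frequency index of $\psi_i$. By (7),

$$S:=\sum_i\|w_i\|^2=O(\log n).$$

By (6), the covariance matrix of $(Z_1',\ldots,Z_{\tilde n}')'$, minus the identity, has $(i,l)$ entry

$$(\psi_i,w_l)+(w_i,\psi_l)+(w_i,w_l).$$

Bessel's inequality gives $\sum_{i,l}(\psi_i,w_l)^2\le S$, and the Cauchy–Schwarz inequality gives $\sum_{i,l}(w_i,w_l)^2\le S^2$. Writing $\|\cdot\|_F$ for the Frobenius norm, we conclude that

$$\sum_{j\ne k}\|\Sigma_{jk}\|_F^2\le3(2S+S^2)=O(\log^2n). \tag{8}$$

*Step 3: means and variances.* Let $|x|=1$ and $\psi=\psi_{j,x}$. By (7), both $\|\rho_j\psi\|$ and $\|\rho_j^{-1}\psi\|$ are at most $C$. Since $1=(\rho_j\psi,\rho_j^{-1}\psi)$, it follows that $\|\rho_j\psi\|\ge1/C$. So the eigenvalues of $\Sigma_{jj}$ are bounded away from zero and infinity, uniformly in $j$ and $n$.

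Moreover, $|\rho_j^2-1|\le|\rho_j-1|^2+2|\rho_j-1|$, so (6) and (7) give $|x'\Sigma_{jj}x-1|\le C\log(2j)/j$. Together, these facts show that $|\log(x'\Sigma_{jj}x)|\le C\log(2j)/j$.

The vector $\xi_j=\Sigma_{jj}^{-1/2}Z_j$ is standard normal, so $|\xi_j|^2/2$ is standard exponential. Therefore $\eta_j=\log(|\xi_j|^2/2)+\gamma$ has mean $0$ and variance $\sigma^2$. Almost surely,

$$|\varepsilon_j-\eta_j|=\Big|\log\frac{\xi_j'\Sigma_{jj}\xi_j}{|\xi_j|^2}\Big|\le\frac{C\log(2j)}j .$$

It follows that $|\mathrm E\varepsilon_j|+|R_{jj}|\le C\log(2j)/j$, and the sum of these bounds is $O(\log^2n)$.

*Step 4: covariances.* Fix $j\ne k$. Let $c_1\ge c_2\ge0$ be the singular values of $\mathrm E\xi_j\xi_k'=\Sigma_{jj}^{-1/2}\Sigma_{jk}\Sigma_{kk}^{-1/2}$. Then $c_1\le1$, and $c_1\le C\|\Sigma_{jk}\|_F$ by Step 3. After separate orthogonal transformations of $\xi_j$ and $\xi_k$, their coordinates form two independent pairs, with correlations $c_1$ and $c_2$.

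Expand $\varepsilon_j$ and $\varepsilon_k$ in the orthonormal Hermite polynomials of their respective coordinates, with coefficients $A_{il}$ and $B_{il}$. Mehler's formula gives

$$\mathrm{Cov}(\varepsilon_j,\varepsilon_k)=\sum_{i+l\ge1}A_{il}B_{il}\,c_1^ic_2^l .$$

Since $\varepsilon_j$ is an even function of $\xi_j$, the terms with $i+l=1$ vanish. By the Cauchy–Schwarz inequality,

$$|R_{jk}|\le c_1^2\,[\mathrm{Var}(\varepsilon_j)\mathrm{Var}(\varepsilon_k)]^{1/2}\le C\|\Sigma_{jk}\|_F^2 .$$

Summing over $j\ne k$ and applying (8) completes the proof. ∎

PROOF OF LEMMA 2. By (1), each of $\phi_0,\ldots,\phi_{h+1},g$ has the form $c\log[2\sin(\omega/2)]+P(\omega)$, where $c$, $\sup|P|$ and $\sup|P'|$ are $O(\ell_n)$. The logarithm is monotone and $O(\log n)$ on $[\omega_1,\pi]$. So each function has supremum norm and total variation $O(\ell_n)$ on that interval. In particular, $\Phi=O(\ell_n)$.

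Let $F,G$ be any two of these functions. Their product also has total variation $O(\ell_n)$ on $[\omega_1,\pi]$, and

$$\int_0^{\omega_1}|FG|=O\Big[\ell_n\int_0^{\omega_1}(1+\log^2\omega)\,d\omega\Big]=O(\ell_n/n).$$

The points $\omega_1,\ldots,\omega_{\tilde n}$ are the left endpoints of a partition of $[\omega_1,\pi]$ with mesh $2\pi/n$. A Riemann sum differs from its integral by at most the mesh times the total variation. Hence

$$\frac2n\sum_{j=1}^{\tilde n}F(\omega_j)G(\omega_j)=\langle F,G\rangle+O(\ell_n/n).$$

The lemma follows from the orthonormality of the $\phi_k$, the orthogonality of $g$ to $\phi_0,\ldots,\phi_h$, and (2). ∎

PROOF OF LEMMA 3. The matrix $\Phi'\Phi$ has dimension $h+2=O(\ell_n)$, so the error in Lemma 2 is also $O(\ell_n/n)$ in operator norm. A Neumann series gives

$$(\Phi'\Phi)^{-1}=\frac2nI+O(\ell_n/n^2).$$

Thus $Q=(\Phi'\Phi)^{-1}\Phi'$ and $H=\Phi Q$ are both $O(\ell_n/n)$. By Lemmas 1 and 2,

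$$\mathrm E\hat\theta=Qg(\underline\omega)+Q\,\mathrm E\varepsilon=\tau e+O(\ell_n/n),$$

$$\mathrm{Cov}(\hat\theta)=\sigma^2(\Phi'\Phi)^{-1}+QRQ'=\frac{2\sigma^2}nI+O(\ell_n/n^2).$$

Since $|\tau|/n\le n^{-1/2}(\tau^2+1/n)$, these imply

$$\mathrm E\hat\theta_{h+1}^2=(\tau^2+2\sigma^2/n)\,[1+O(\ell_nn^{-1/2})].$$

Finally, (2), (3) and $\nu^2\sim1/(2h)$ give

$$\mathrm{MSE}=\frac{\mathrm E\hat\theta_{h+1}^2}{4\nu^2}\sim b_h^2+\frac{\sigma^2h}n .\qquad∎$$
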